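# Minimax estimation of prevalence from group testing data with aggregated covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a conditional prevalence $p$ from $n$ groups of fixed size $\nu\ge2$, when only the test result of each group and the sum of its covariates are observed. Let $f_X$ be the covariate density. Suppose that the Fourier transforms of $f_X$ and $(1-p)f_X$ have no zeros and decay at exact polynomial orders $\beta,\kappa>1$, and put $a=\min(\beta,\kappa)$. We replace the derivative condition of Delaigle and Zhou (2015) by a weaker condition, namely $L_1$ smoothness of the same orders. For sufficiently large class constants, the minimax mean integrated squared error on an interval where $f_X$ is bounded below is then of order $(\log n/n)^{(2a-1)/(2\nu a-1)}$. This is polynomially smaller than the earlier bounds, and it is attained without knowing the smoothness. We also find the minimax rates in $L_r$, $2\le r\le\infty$, and in the uniform norm when $p$ has any Hölder smoothness. Under the original assumptions, an explicit estimator that uses $\beta$ and $\kappa$ removes the logarithm in probability, and a corrected version has the leading term of Delaigle and Zhou for a wider range of bandwidths.

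**Keywords:** adaptive estimation, convolution root, local polynomial estimator, minimax rate, Nikol'skii class, pooled biomarker, Wiener algebra.

## 1 Introduction

Testing pooled specimens, as proposed by Dorfman (1943), lowers the cost of screening for a rare condition. A frequent aim is to estimate the probability $p(x)$ that an individual with covariate value $x$ is positive. Delaigle and Meister (2011) and Delaigle and Hall (2012) did so nonparametrically when individual covariates are recorded. If the covariate is a biomarker measured on the pool, however, only its sum over the group is available.

Delaigle and Zhou (2015), hereafter DZ, constructed estimators for this setting by taking $\nu$th roots of empirical Fourier transforms. Their main result, Theorem 5.1, assumes that the transforms of $f_X$ and $m=(1-p)f_X$ decay like $|t|^{-\beta}$ and $|t|^{-\kappa}$, with derivatives that decay one order faster. Put $a=\beta\wedge\kappa$ and $b=\beta\vee\kappa$. The theorem gives a linear expansion for bandwidths $h$ such that $nh^{2\nu b+1/2}\to\infty$. For infinite order kernels, DZ report a mean integrated squared error (MISE) of order at most $n^{-(2a-1)/\{2a+2(\nu-1)b\}}$.

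The closest other work concerns estimating a density from sums. Following Linton and Whang (2002), Meister (2007) obtained the MISE rate $n^{-(2\beta-1)/(2\nu\beta)}$ for symmetric densities. Duval and Kappus (2017) attained it adaptively, up to a logarithm, for skewed densities with a finite variance. This rate is optimal over their classes, which bound only the modulus of the characteristic function. The estimators stop near the frequency $n^{1/(2\nu\beta)}$, where the characteristic function of the sum drops below the sampling error $n^{-1/2}$.

We show that higher frequencies can be recovered under the assumptions of DZ, and under weaker ones. The resulting MISE exponents compare as follows.

| Result | Exponent | $\nu=2$, $a=b=2$ | $\nu=2$, $a=2$, $b=4$ |
|---|---|---|---|
| DZ | $(2a-1)/\{2a+2(\nu-1)b\}$ | $3/8$ | $1/4$ |
| Density rate above, for $f_X$ and $m$ separately | $(2a-1)/(2\nu a)$ | $3/8$ | $3/8$ |
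| Theorem 4.1, with matching lower bound | $(2a-1)/(2\nu a-1)$ | $3/7$ | $3/7$ |

The gain is possible because $L_1$ smoothness makes the high frequency part of a density sparse in space, so that it can be denoised before the root is taken. Our rates have the form of the sparse rates of wavelet theory (Donoho et al., 1996; Johnstone et al., 2004). We denoise by minimising a criterion under constraints on the residuals, an idea due to Nemirovskii (1985).

The main obstacle is that the denoised transform is accurate only in $L_2$, so the correct branch of its root cannot be followed by continuity. We overcome this by proving that roots are Lipschitz stable in $L_2$ on bounded subsets of the Wiener algebra, provided that the true root is bounded away from zero (Proposition A.1). The proof uses a version for Lebesgue measure of the approximate intermediate value theorems of Green and Konyagin (2009) and Sanders (2007).

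Section 2 sets out the model and Section 3 defines the estimators. Their properties are stated in Section 4, and Section 5 covers imperfect tests. All proofs are in Section A.

## 2 Model, data and distributions

Let $(X_{ij},Y_{ij})$, $i=1,\dots,\nu$, $j=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f_X$, $Y\in\{0,1\}$ and $p(x)=P(Y=1|X=x)$. The group size $\nu\ge2$ is fixed. We observe $S_j=\sum_iX_{ij}$ and $Y_j^*=\max_iY_{ij}$. Put $Z_j^*=1-Y_j^*$, $q=1-p$ and $m=qf_X$, and let $f_S$ be the density of $S_j$.

Write $\phi_g(t)=\int e^{\mathrm itx}g(x)\,dx$ and $u^\vee(x)=(2\pi)^{-1}\int e^{-\mathrm itx}u(t)\,dt$. To treat $f_X$ and $m$ together, let $(g,\gamma,W_j)$ stand for either $(f_X,\beta,1)$ or $(m,\kappa,Z_j^*)$, and write $\phi=\phi_g$. By independence within groups,

$$\psi(t):=E(W_je^{\mathrm itS_j})=\phi^\nu(t).\tag{2.1}$$

We put $\hat\psi(t)=n^{-1}\sum_jW_je^{\mathrm itS_j}$ and $\delta_n=(\log n)/n$. When the sample is split in half, we take $n$ even to simplify the notation.

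## 3 Nonparametric estimators

Each estimator of $\phi$ is defined for $t\ge0$ and extended to $t<0$ by complex conjugation. An estimator of $p$ is set to zero wherever its formula is undefined.

### 3.1 Nadaraya-Watson type estimator

The Wiener algebra $\mathcal A$ consists of the functions $u=\phi_G$ with $G$ complex valued and integrable, normed by $\|u\|_{\mathcal A}=\|G\|_1$. This norm is submultiplicative and dominates $\|u\|_\infty$. It is unchanged by conjugation and by affine changes of variable.

Let $J_0=[-2,2]$ and $B_0=[0,1)$. For $k\ge1$ let $J_k=[2^{k-1},2^{k+1}]$ and $B_k=[2^{k-1},2^k)$, so that $B_k\subset J_{k-1}\cap J_k$. Fix smooth functions $\chi_0$ and $\chi$ with values in $[0,1]$, supported in $[-4,4]$ and $[1/4,4]$, and equal to one on $J_0$ and $[1/2,2]$, respectively. For $k\ge1$ put $\chi_k=\chi(2^{-k}\cdot)$. With $\hat\phi_S$ the empirical characteristic function of the $S_j$, define

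$$\hat F=2+\big\|(1_{[-\sqrt n,\sqrt n]}\,\hat\phi_S)^\vee\big\|_\infty,\qquad\lambda_k=24\,(\hat F\,2^k\delta_n)^{1/2}.$$

For each $k\ge0$ with $2^k\le\sqrt n$, proceed as follows.

1. Call $u\in\mathcal A$ a candidate if it has no zero in $J_k$ and
$$\big\|\{\chi_k(u^\nu-\hat\psi)\}^\vee\big\|_\infty<\lambda_k.\tag{3.1}$$
For $k=0$, require also that $u$ be the transform of a nonnegative function.
2. Choose a candidate $u_k$ at which $Q_k(u)=\|u\|_{\mathcal A}^2/\min_{J_k}|u|$ is within $\exp(-2^k)$ of its infimum over all candidates. If there is no candidate, put $u_k=0$.
3. Put $v_0=u_0$. For $k\ge1$ put $v_k=\omega_ku_k$, where $\omega_k$ is a $\nu$th root of unity that minimises $\int_{B_k}|\omega u_k-v_{k-1}|^2$.

The candidates form a relatively open subset of a separable space, and $Q_k$ is continuous on it. Step 2 is therefore made measurable by taking the first acceptable member of a fixed dense sequence.

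Let $\tilde\phi=v_k$ on $B_k$ if $2^k\le\sqrt n$, and $\tilde\phi=0$ on the other bands. Put $\tilde g=\tilde\phi^\vee$. Our first estimator is $\tilde p=1-\tilde m/\tilde f_X$, truncated to $[0,1]$. It involves no bandwidth and no smoothness parameter.

### 3.2 Local polynomial type estimator

To benefit from smoothness of $p$, we linearise the root by a Newton step on independent data. Sample splitting of this kind is classical in semiparametric estimation; see Schick (1986). Let $\hat\psi_2$ be the version of $\hat\psi$ computed from the second half of the groups, and define

$$\mathcal N(u)=u+\frac{\hat\psi_2-u^\nu}{\nu u^{\nu-1}},\tag{3.2}$$

with value zero where $u=0$.

Carry out Section 3.1 on the first half, with $n/2$ in place of $n$. Retain level $k$ if $v_k$ was constructed and $2^k\min_{J_k}|v_k|^\nu\ge\lambda_k$. Let $\hat\phi=\mathcal N(v_k)$ on $B_k$ for retained $k$, let $\hat\phi=0$ on the other bands, and put $\hat g=\hat\phi^\vee$.

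Let $K$ be a symmetric probability density such that $\phi_K$ is infinitely differentiable and supported in $[-1,1]$. With $\mathbf z(y)=(1,y,\dots,y^\ell)^{\mathrm T}$ and a bandwidth $h$, set

$$\hat{\mathbf S}(x)=\int K(y)\mathbf z(y)\mathbf z(y)^{\mathrm T}\hat f_X(x+hy)\,dy,\qquad\hat{\mathbf U}(x)=\int K(y)\mathbf z(y)\hat m(x+hy)\,dy.$$

Define $\hat p(x)$ as one minus the first entry of $\hat{\mathbf S}^{-1}(x)\hat{\mathbf U}(x)$, truncated to $[0,1]$. This is the local polynomial construction of DZ, whose analysis they left open, applied to different estimators of the transforms. It has its origin in Delaigle et al. (2009).

### 3.3 Explicit estimators

Step 2 above is a nonconvex problem, for which we do not claim an efficient algorithm. Under the assumptions of DZ, and with $\gamma$ known, it can be replaced by smoothing in frequency. For $t\ge0$ let

$$\eta(t)=(t^{2\nu\gamma-1}/n)^{1/3},\qquad\psi^\circ(t)=\int_{-1}^1\hat\psi\{t+t\eta(t)y\}(1-|y|)\,dy.$$

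Let $\phi^\circ$ be the continuous $\nu$th root of $\psi^\circ$ that is positive at zero, followed until $\psi^\circ$ vanishes or $\eta$ reaches $1/2$, and set to zero afterwards. If $\psi^\circ(0)\le0$, put $\phi^\circ=0$. Define $g^\circ=(\phi^\circ)^\vee$ and $p^\circ=1-m^\circ/f_X^\circ$.

For a corrected version, compute $\phi^\circ$ from the first half of the groups and apply (3.2). Repeat with the halves exchanged, and let $\bar\phi$ be the average of the two results. For a kernel $K$ as in Theorem 4.3 below, put $\bar g=\{\phi_K(h\cdot)\bar\phi\}^\vee$ and $\bar p=1-\bar m/\bar f_X$.

## 4 Theoretical properties

### 4.1 Smoothness classes

Throughout, $\beta,\kappa>1$. The assumption of Theorem 5.1 in DZ can be written as follows.

**(Co1)** There is $L\ge1$ such that, for both choices of $(g,\gamma)$ and all $t$,
$$L^{-1}\le(1+|t|)^\gamma|\phi_g(t)|\le L,\qquad|t|^{\gamma+1}|\phi_g'(t)|\le L.$$

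Let $\Delta_yg(x)=g(x+y)-g(x)$ and $d=\lfloor\gamma\rfloor+1$. Denote by $\mathcal G(\gamma,L)$ the set of functions $g\ge0$ with $\int g\le1$ such that, for all $t$ and $y$,

$$|\phi_g(t)|\ge L^{-1}(1+|t|)^{-\gamma},\qquad\|\Delta_y^dg\|_1\le L|y|^\gamma.\tag{4.1}$$

The second condition describes a ball in the Nikol'skii space $B^\gamma_{1,\infty}$. By Lemma A.1, $\phi_g$ is integrable, and we always use the continuous version of $g$.

The same lemma shows that (Co1) implies (4.1), with a larger constant. The converse is false. The gamma density with shape $\gamma$ satisfies the bounds in (Co1), but none of its nontrivial translates does. In contrast, (4.1) is preserved, up to the constant, by convolution with any law whose characteristic function is bounded away from zero. A Poisson law, for example, produces infinitely many singular points. No moment condition is imposed.

Fix a compact interval $\mathcal I$ of positive length, and write $\|\cdot\|_{r,\mathcal I}$ for the norm of $L_r(\mathcal I)$. Define

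$$\mathcal P=\big\{(f_X,p):\ f_X\in\mathcal G(\beta,L),\ m\in\mathcal G(\kappa,L),\ \inf\nolimits_{\mathcal I}f_X\ge1/L\big\}.$$

Fix also a compact interval $\mathcal I'$ containing $\mathcal I$ in its interior. For $s>0$ put $s_0=\lceil s\rceil-1$. Let $\mathcal P_s$ consist of the pairs in $\mathcal P$ for which, on $\mathcal I'$, the derivatives of $p$ up to order $s_0$ are bounded by $L$ and $|p^{(s_0)}(x)-p^{(s_0)}(y)|\le L|x-y|^{s-s_0}$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\nu$, the parameters of the class and of the loss, $\ell$, $K$ and the cutoff functions. All bounds are asserted for $n\ge C$.

### 4.2 Minimax rates

Our main result gives the exact rate over $\mathcal P$. It is proved in Sections A.3 and A.6.

**Theorem 4.1.** *Let $2\le r\le\infty$, $a=\beta\wedge\kappa$ and $\vartheta_r=(a-1+1/r)/(2\nu a-1)$. Then*

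$$\sup_{\mathcal P}E\|\tilde p-p\|_{r,\mathcal I}^2\le C\,\delta_n^{2\vartheta_r}.$$

*If $L$ is sufficiently large, every estimator $p^{\rm est}$ satisfies $\sup_{\mathcal P}E\|p^{\rm est}-p\|^2_{r,\mathcal I}\ge c\,\delta_n^{2\vartheta_r}$.*

Taking $r=2$ gives the MISE rate $\delta_n^{(2a-1)/(2\nu a-1)}$. One estimator attains all these rates simultaneously, including their logarithmic factors.

The next theorem shows how much is gained when $p$ is smooth. It is proved in Sections A.4 and A.6.

**Theorem 4.2.** *Let $s>0$, $s_\gamma=s\vee(\gamma-1)$ and*

$$\rho_n=\max_{\gamma\in\{\beta,\kappa\}}\delta_n^{\,s_\gamma/\{2s_\gamma+2(\nu-1)\gamma+1\}}.$$

*If $\ell\ge\lceil s\rceil-1$ and $h=\rho_n^{1/s}$, then $\sup_{\mathcal P_s}E\|\hat p-p\|^2_{\infty,\mathcal I}\le C\rho_n^2$. If $L$ is sufficiently large, every estimator satisfies $\sup_{\mathcal P_s}E\|p^{\rm est}-p\|^2_{\infty,\mathcal I}\ge c\rho_n^2$.*

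For $s\ge b-1$ the rate is $\delta_n^{s/\{2s+2(\nu-1)b+1\}}$. The density $f_X$ need not be differentiable, whereas the second order bias formula of DZ requires two derivatives of $f_X$. Unlike Theorem 4.1, this result is not adaptive, since $h$ depends on $s$, $\beta$ and $\kappa$.

### 4.3 Asymptotic properties of the explicit estimators

The leading term in Theorem 5.1 of DZ is

$$T_p(x)=\frac{q(x)f_X^{\rm lin}(x)-m^{\rm lin}(x)}{f_X(x)},\qquad g^{\rm lin}=\Big[\phi_K(h\cdot)\Big\{\phi+\frac{\hat\psi-\psi}{\nu\phi^{\nu-1}}\Big\}\Big]^\vee,$$

and its mean is denoted by $B_p(x)$. The following theorem is proved in Sections A.5 and A.6.

**Theorem 4.3.** *In (i) and (ii), let $(f_X,p)$ be a fixed pair satisfying (Co1). Let $2\le r\le\infty$.*

*(i) If $\inf_{\mathcal I}f_X>0$, then $\|p^\circ-p\|_{r,\mathcal I}=O_P(n^{-\vartheta_r})$.*

*(ii) Let $\phi_K$ be real, even, bounded, compactly supported and continuous at zero, with $\phi_K(0)=1$. If $f_X(x)>0$, $h\to0$ and $nh^{2\nu b-1}\to\infty$, then*

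$$\bar p(x)-p(x)=T_p(x)+o_P\big\{n^{-1/2}h^{-(\nu-1)b-1/2}+|B_p(x)|\big\}.$$

*(iii) Suppose that $0\in\mathcal I$ and $L$ is sufficiently large. Over the pairs satisfying (Co1) with constant $L$ and $\inf_{\mathcal I}f_X\ge1/L$, every estimator has $\sup E\|p^{\rm est}-p\|^2_{r,\mathcal I}\ge c\,n^{-2\vartheta_r}$.*

Part (ii) lowers the exponent in the bandwidth condition of DZ from $2\nu b+1/2$ to $2\nu b-1$. For instance, the usual bandwidth for a second order kernel, $h\asymp n^{-1/\{2(\nu-1)b+5\}}$, meets their condition only if $b<9/4$, and meets ours if $b<3$.

**Remark 4.1.** The term $o_P\{|B_p(x)|\}$ comes from the random denominator. DZ do not display it, but it arises in their proof too, through the term $Q_2$ there. As for (iii), condition (Co1) forces extra smoothness away from the origin, and we make no optimality claim under (Co1) when $0\notin\mathcal I$.

## 5 Extension to imperfect tests

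Suppose that the recorded value $\tilde Z_j^*$ depends on the group only through $Z_j^*$. Assume that the sensitivity and specificity are known and satisfy $\mathrm{Se}+\mathrm{Sp}>1$. As in Section 7.1 of DZ, identity (2.1) holds for $g=m$ with

$$W_j=(\tilde Z_j^*-1+\mathrm{Se})/(\mathrm{Se}+\mathrm{Sp}-1).$$

Our upper bounds use the weights only through (2.1) and their boundedness. They therefore remain valid once $\lambda_k$ is divided by $\mathrm{Se}+\mathrm{Sp}-1$. The lower bounds also remain valid, since imperfect results can be simulated from perfect ones.

## A Proofs of Theorems 4.1 to 4.3

We write $|E|$ for the Lebesgue measure of a set $E$. We use Bernstein's inequality in the following form: if $\phi_G$ is supported in $[-T,T]$, then $\|G'\|_r\le T\|G\|_r$ for $1\le r\le\infty$.

### A.1 Stability of roots in the Wiener algebra

The first step of the next proof is a Hilbert space increment argument. It is of the kind that bounds the Littlestone dimension of a matrix by its factorisation norm; compare Goh and Hatami (2025). The second step is a Calderón–Zygmund decomposition.

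The two auxiliary Lemmas A.1 and A.2 are given in Section A.2 and are not needed here.

**Proposition A.1.** *Let $J$ be a bounded interval and $M>0$.*

*(i) If $u\in\mathcal A$ is real, $\|u\|_{\mathcal A}\le M$ and $y_0<y_1$, then*

$$\min\big(|J\cap\{u\le y_0\}|,\ |J\cap\{u\ge y_1\}|\big)\le8\cdot7^D\,|J\cap\{y_0<u<y_1\}|,$$

*where $D=\lfloor20M^2/(y_1-y_0)^2\rfloor+1$.*

*(ii) If $u,v\in\mathcal A$ have norms at most $M$ and $|v|\ge1$ on $J$, then*

$$\min_{\omega^\nu=1}\int_J|\omega u-v|^2\le C(M,\nu)\int_J|u^\nu-v^\nu|^2.$$

*Proof of (i).* Put $E=\{u\ge y_1\}$, $N=\{y_0<u<y_1\}$ and $y=y_1-y_0$.

*Step 1.* We claim that any interval $J'$ with $1/4\le|E\cap J'|/|J'|\le1/2$ satisfies $|N\cap J'|>7^{-D}|J'|/8$. By an affine change of variable, take $J'=[0,1]$. Suppose that the claim fails.

Write $u=\phi_G$, and let $\|\cdot\|$ be the norm of $L_2(|G(x)|\,dx)$. For $P\subset[0,1/8]$ of positive measure, put $e_P(x)=|P|^{-1}\int_Pe^{\mathrm izx}dz$. Then $\|e_P\|^2\le M$, and the mean of $u$ over $P+t$ is $\int e_P(x)e^{\mathrm itx}G(x)\,dx$.

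Assume that $|P|\ge7|N\cap J'|$. The function $t\mapsto|(P+t)\cap E|/|P|$ is continuous. Its average over $[0,7/8]$ is

$$\frac8{7|P|}\int_P\big|E\cap[z,z+7/8]\big|\,dz\in[1/7,4/7].$$

Hence it takes a value $\theta\in[1/7,4/7]$ at some $t\in[0,7/8]$. Let $P_1=P\cap(E-t)$ and $P_0=P\setminus P_1$.

The mean of $u$ over $P_1+t$ is at least $y_1$. At most a third of $P_0+t$ lies in $N$, so the mean over $P_0+t$ is at most $y_0+y/3$. By the Cauchy–Schwarz inequality, $\|e_{P_1}-e_{P_0}\|^2\ge4y^2/(9M)$. Since $e_P=\theta e_{P_1}+(1-\theta)e_{P_0}$ and $\theta(1-\theta)\ge6/49$,

$$\theta\|e_{P_1}\|^2+(1-\theta)\|e_{P_0}\|^2=\|e_P\|^2+\theta(1-\theta)\|e_{P_1}-e_{P_0}\|^2\ge\|e_P\|^2+\frac{y^2}{20M}.$$

Thus some $P'\in\{P_0,P_1\}$ has $|P'|\ge|P|/7$ and $\|e_{P'}\|^2\ge\|e_P\|^2+y^2/(20M)$.

Starting from $P=[0,1/8]$, this step can be made $D$ times, because $|N\cap J'|\le7^{-D}/8$. The final set has $\|e_P\|^2>M$, a contradiction.

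*Step 2.* Replacing $(u,y_0,y_1)$ by $(-u,-y_1,-y_0)$ if necessary, assume that $|E\cap J|\le|J|/2$. Consider the maximal dyadic subintervals $J'$ of $J$ with $|E\cap J'|\ge|J'|/4$. They are disjoint, and they cover almost all of $E\cap J$ by Lebesgue's density theorem.

Each satisfies $|E\cap J'|\le|J'|/2$, because either $J'=J$ or $E$ fills less than a quarter of the parent of $J'$. Summing the claim of Step 1 over these intervals gives $|N\cap J|\ge7^{-D}|E\cap J|/8$.

*Proof of (ii).* Put $d_\omega=|\omega u-v|$, $\alpha=\sin(\pi/\nu)$ and $\Delta=\int_J|u^\nu-v^\nu|^2$. On $J$, distinct roots of unity satisfy $d_\omega+d_{\omega'}\ge|\omega-\omega'|\ge2\alpha$. So at each point all but the smallest $d_\omega$ are at least $\alpha$, and

$$|u^\nu-v^\nu|=\prod_\omega d_\omega\ge\alpha^{\nu-1}\min_\omega d_\omega.\tag{A.1}$$

The sets $E_\omega=J\cap\{d_\omega\le\alpha/2\}$ are disjoint. By (A.1), the set $N=J\setminus\bigcup_\omega E_\omega$ has $|N|\le4\alpha^{-2\nu}\Delta$.

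Let $\omega^*$ maximise $|E_\omega|$, and let $\omega\ne\omega^*$. The function $d_\omega^2$ is real and has norm at most $4M^2$ in $\mathcal A$. Moreover,

$$E_{\omega^*}\subset\{d_\omega\ge\alpha\},\qquad J\cap\{\alpha/2<d_\omega<\alpha\}\subset N.$$

Part (i), with $y_0=\alpha^2/4$ and $y_1=\alpha^2$, therefore gives $|E_\omega|\le C(M,\nu)|N|$. Hence $|J\setminus E_{\omega^*}|\le C(M,\nu)\Delta$. To bound $\int_Jd_{\omega^*}^2$, use (A.1) on $E_{\omega^*}$ and $d_{\omega^*}\le2M$ elsewhere. □

### A.2 Two auxiliary lemmas

**Lemma A.1.** *(i) If $g\in\mathcal G(\gamma,L)$, then for each $k\ge0$ there is $w_k\in\mathcal A$ that equals $\phi$ on the support of $\chi_k$ and has $\|w_k\|_{\mathcal A}\le C2^{-k\gamma}$. One may take $w_0=\phi$. In particular, $|\phi(t)|\asymp(1+|t|)^{-\gamma}$, so the class is uniformly bounded and equicontinuous.*

*(ii) Under (Co1), $f_X\in\mathcal G(\beta,C)$ and $m\in\mathcal G(\kappa,C)$.*

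*Proof.* (i) Since $4<2\pi$, there is a smooth compactly supported $\zeta$ equal to $(e^{-\mathrm it}-1)^{-d}$ on $[1/4,4]$. For $k\ge1$ and $y=2^{-k}$, take $w_k(t)=\zeta(yt)\phi_{\Delta_y^dg}(t)$. Its norm is at most $\|\zeta\|_{\mathcal A}L2^{-k\gamma}$.

(ii) Now let $\zeta$ be smooth, even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Then $g=\sum_{k\ge0}g_k$ in $L_1$, where $\phi_{g_0}=\zeta\phi$ and $\phi_{g_k}=\{\zeta(2^{-k}\cdot)-\zeta(2^{1-k}\cdot)\}\phi$. We have $\|g_0\|_1\le C$. For $k\ge1$, the Cauchy–Schwarz inequality with weight $1+4^kx^2$ and Plancherel's identity give

$$\|g_k\|_1\le C\big(2^{-k/2}\|\phi_{g_k}\|_2+2^{k/2}\|\phi_{g_k}'\|_2\big)\le C2^{-k\gamma}.$$

By Bernstein's inequality, $\|\Delta_y^dg_k\|_1\le C\{1\wedge(2^k|y|)^d\}2^{-k\gamma}$. As $d>\gamma$, the sum over $k$ is at most $C|y|^\gamma$. □

**Lemma A.2.** *Let $F\ge1\vee\|f_S\|_\infty$, $n\ge3$ and $1\le T\le1/\delta_n$. Let $w$ be a nonrandom measurable function with $|w|\le1_{[-T,T]}$. Then*

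$$P\big[\|\{w(\hat\psi-\psi)\}^\vee\|_\infty\ge12(FT\delta_n)^{1/2}\big]\le8n^{-2}.$$

*Proof.* Put $G=w^\vee$, $D=\{w(\hat\psi-\psi)\}^\vee$ and $\lambda=12(FT\delta_n)^{1/2}$. Then $D(x)$ is the centred average of the variables $W_jG(x-S_j)$. Since $\|G\|_\infty\le T/\pi$ and $\|G\|_2^2\le T/\pi$, the function $v(x)=E|G(x-S_1)|^2$ satisfies $v\le FT$ and $\int v\le T$.

Let $V$ be one of $\pm\operatorname{Re}D(x)$, $\pm\operatorname{Im}D(x)$. Put $\theta=\{\delta_n/(FT)\}^{1/2}$, so that $\theta T\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then convexity,

$$Ee^{n\theta V}\le n^{v(x)/(FT)}\le1+nv(x)/(FT).$$

The function $e^z-1-z$ is nonnegative, and is at least $n^4/2$ for $z\ge n\theta\lambda/3=4\log n$. As $EV=0$, Markov's inequality gives $P(V\ge\lambda/3)\le2n^{-3}v(x)/(FT)$. Summing over the four choices of $V$,

$$\int P\{|D(x)|\ge\lambda/2\}\,dx\le8n^{-3}.$$

Now $D$ is continuous and vanishes at infinity. If $\|D\|_\infty\ge\lambda$, Bernstein's inequality shows that $|D|\ge\lambda/2$ on an interval of length $1/T$. This event therefore has probability at most $8Tn^{-3}\le8n^{-2}$. □

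### A.3 Proof of the upper bound in Theorem 4.1

Put $T_\gamma=\delta_n^{-1/(2\nu\gamma-1)}$ and $\varepsilon_k=2^{k(\nu\gamma-1/2)}\delta_n^{1/2}=(2^k/T_\gamma)^{\nu\gamma-1/2}$. Since $\nu\gamma>2$, we have $\varepsilon_k\ge1$ whenever $2^k>\sqrt n$.

**Proposition A.2.** *There is a constant $c_*\in(0,1)$ such that, uniformly over $\mathcal P$, the following hold with probability at least $1-C/n$. First, $\hat F\le C$. Second, for every $k\ge0$,*

$$\sup_{B_k}|\tilde\phi|\le C2^{-k\gamma},\qquad\int_{B_k}|\tilde\phi-\phi|^2\le C2^{k(1-2\gamma)}(\varepsilon_k\wedge1).\tag{A.2}$$

*Third, $\min_{J_k}|v_k|\ge c2^{-k\gamma}$ whenever $\varepsilon_k\le c_*$.*

*Proof.* By Lemma A.1, $F=1\vee\|f_S\|_\infty\le C$, and $\int_{|t|>\sqrt n}|\phi_{f_X}|^\nu\to0$ uniformly. Apply Lemma A.2 once with $T=\sqrt n$ and unit weights, and then with $w=\chi_k$ and $T=2^{k+2}$. With probability at least $1-C/n$, we get $F\le\hat F\le C$ and

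$$\|\{\chi_k(\hat\psi-\psi)\}^\vee\|_\infty<\lambda_k\quad\text{whenever }2^k\le\sqrt n.$$

We work on this event.

*Step 1: a single band.* The function $w_k$ of Lemma A.1 is a candidate, and $Q_k(w_k)\le C2^{-k\gamma}$. Hence

$$\|u_k\|_{\mathcal A}\le Q_k(u_k)\le C2^{-k\gamma}.\tag{A.3}$$

The function $G_k=\{\chi_k(u_k^\nu-w_k^\nu)\}^\vee$ thus satisfies $\|G_k\|_1\le C2^{-k\nu\gamma}$. By (3.1), it also satisfies $\|G_k\|_\infty\le2\lambda_k$. Plancherel's identity gives

$$\int_{J_k}|u_k^\nu-\phi^\nu|^2\le2\pi\|G_k\|_1\|G_k\|_\infty\le C2^{k(1-2\nu\gamma)}\varepsilon_k.$$

Divide $u_k$ and $w_k$ by $\min_{J_k}|\phi|\asymp2^{-k\gamma}$, and apply Proposition A.1(ii), with $M$ independent of $k$. We obtain a root of unity $\omega_k^*$ such that

$$\int_{J_k}|\omega_k^*u_k-\phi|^2\le C2^{k(1-2\gamma)}\varepsilon_k.\tag{A.4}$$

*Step 2: the branches.* We show by induction that $v_k=\omega_k^*u_k$ when $\varepsilon_k\le c_*$, provided that $c_*$ is small.

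For $k=0$, put $z=\int_{-1}^1(1-|t|)u_0(t)\phi(-t)\,dt$ and $z_0=\int_{-1}^1(1-|t|)|\phi(t)|^2dt\ge c$. The product $u_0(t)\phi(-t)$ is the transform of a nonnegative function, and the Fejér kernel is nonnegative, so $z\ge0$. By (A.4), $|\omega_0^*z-z_0|\le Cc_*^{1/2}$. If $\omega_0^*\ne1$, the left side is at least $z_0\sin(\pi/\nu)$. Hence $\omega_0^*=1$.

For $k\ge1$, let $\|\cdot\|$ be the norm of $L_2(B_k)$, and note that $\|\phi\|^2\asymp2^{k(1-2\gamma)}$. By (A.4) and the induction hypothesis, both $\omega_k^*u_k$ and $v_{k-1}=\omega^*_{k-1}u_{k-1}$ lie within $Cc_*^{1/2}\|\phi\|$ of $\phi$. So, for every root of unity $\omega$,

$$\Big|\,\|\omega u_k-v_{k-1}\|-|\omega-\omega_k^*|\,\|\phi\|\,\Big|\le Cc_*^{1/2}\|\phi\|.$$

For small $c_*$, the unique minimiser of $\|\omega u_k-v_{k-1}\|$ is therefore $\omega_k^*$. The constants do not depend on $k$, which completes the induction.

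*Step 3: conclusion.* The first bound in (A.2) follows from (A.3). The second follows from (A.4) and Step 2 if $\varepsilon_k\le c_*$, and from $|\tilde\phi|+|\phi|\le C2^{-k\gamma}$ otherwise.

If $\varepsilon_k\le c_*$, then (A.4) also gives $\|u_k\|_{\mathcal A}\ge\max_{J_k}|u_k|\ge c2^{-k\gamma}$. Hence $\min_{J_k}|v_k|=\|u_k\|^2_{\mathcal A}/Q_k(u_k)\ge c2^{-k\gamma}$. □

We can now prove the upper bound. On the event of Proposition A.2,

$$\|\tilde g-g\|_2^2\le C\sum_k2^{k(1-2\gamma)}(\varepsilon_k\wedge1)\le CT_\gamma^{1-2\gamma},$$

$$\|\tilde g-g\|_\infty\le C\sum_k2^{k(1-\gamma)}(\varepsilon_k\wedge1)^{1/2}\le CT_\gamma^{1-\gamma}.$$

Both sums are dominated by the terms with $2^k\asymp T_\gamma$, because $\nu\gamma-1/2>2\gamma-1>2\gamma-2>0$. Interpolation gives

$$\|\tilde g-g\|_r\le C\delta_n^{(\gamma-1+1/r)/(2\nu\gamma-1)}.$$

This exponent increases with $\gamma$, so it is at least $\vartheta_r$ for both $f_X$ and $m$.

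On the same event, $\tilde f_X\ge1/(2L)$ on $\mathcal I$. There we have

$$|\tilde p-p|\le\frac{|\tilde m-m-q(\tilde f_X-f_X)|}{\tilde f_X}\le2L\big(|\tilde m-m|+|\tilde f_X-f_X|\big).\tag{A.5}$$

The complementary event contributes at most $C/n$ to the risk, and $2\vartheta_r<1$. □

### A.4 Proof of the upper bound in Theorem 4.2

Condition on the first half of the sample, and suppose that the event of Proposition A.2 holds for it. Replacing $n$ by $n/2$ affects only constants. Note that $2^{-k}\lambda_k\asymp\varepsilon_k2^{-k\nu\gamma}$.

If level $k$ is retained, (A.2) gives $\varepsilon_k\le C$. Moreover $|v_k|\ge c2^{-k\gamma}$ on $B_k$. This follows from Proposition A.2 if $\varepsilon_k\le c_*$, and from the retention rule otherwise.

If level $k$ is not retained, the last assertion of Proposition A.2 implies $\varepsilon_k\ge c$. In that case $\int_{B_k}|\hat\phi-\phi|\le C2^{k(1-\gamma)}(\varepsilon_k\wedge1)$.

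Wherever $|u|\asymp|\phi|$, Taylor's formula for the polynomial $z^\nu$ gives

$$\mathcal N(u)-\phi=\frac{\hat\psi_2-\psi}{\nu u^{\nu-1}}+R,\qquad|R|\le C\frac{|u-\phi|^2}{|\phi|}.\tag{A.6}$$

On a retained band, with $u=v_k$, (A.2) yields $\int_{B_k}|R|\le C2^{k(1-\gamma)}\varepsilon_k$.

Let $K_i(y)=y^iK(y)$ for $0\le i\le2\ell$. Apply Lemma A.2 to the second half, with $T=2^k$ and $w$ proportional to $1_{B_k}\phi_{K_i}(-h\cdot)v_k^{1-\nu}$. With conditional probability at least $1-C/n$, for all $i$ and all retained $k$,

$$\big\|\{1_{B_k}\phi_{K_i}(-h\cdot)v_k^{1-\nu}(\hat\psi_2-\psi)\}^\vee\big\|_\infty\le C2^{k(\nu-1)\gamma}(2^k\delta_n)^{1/2}=C2^{k(1-\gamma)}\varepsilon_k.$$

Since $\phi_{K_i}$ is bounded and supported in $[-1,1]$, summing over the bands gives

$$\begin{aligned}\sup_x\Big|\int K_i(y)(\hat g-g)(x+hy)\,dy\Big|&\le C\sum_{2^{k-1}\le1/h}2^{k(1-\gamma)}(\varepsilon_k\wedge1)\\&\le C\min\big\{\delta_n^{1/2}h^{-(\nu-1)\gamma-1/2},\ T_\gamma^{1-\gamma}\big\}.\end{aligned}$$

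If $s\le\gamma-1$, the second entry of the minimum is at most $\rho_n$. If $s>\gamma-1$, then $h\ge\delta_n^{1/\{2s+2(\nu-1)\gamma+1\}}$, so the first entry is at most $h^s=\rho_n$. Let $\mathbf S$ and $\mathbf U$ be defined like $\hat{\mathbf S}$ and $\hat{\mathbf U}$, using the true $f_X$ and $m$. We have shown that

$$\|\hat{\mathbf S}-\mathbf S\|+\|\hat{\mathbf U}-\mathbf U\|\le C\rho_n\quad\text{uniformly in }x.$$

By boundedness and equicontinuity, $\mathbf S(x)-f_X(x)\int K\mathbf z\mathbf z^{\mathrm T}\to0$ uniformly as $h\to0$. The matrix $\int K\mathbf z\mathbf z^{\mathrm T}$ is positive definite, so $\|\hat{\mathbf S}^{-1}\|\le C$ on $\mathcal I$.

For $x\in\mathcal I$, let $\boldsymbol\theta$ have entries $h^iq^{(i)}(x)/i!$ for $i\le s_0$, and zero for $s_0<i\le\ell$. Then

$$|q(x+hy)-\boldsymbol\theta^{\mathrm T}\mathbf z(y)|\le C|hy|^s\quad\text{for all }y.$$

This is Taylor's theorem if $x+hy\in\mathcal I'$. Otherwise $|hy|\ge c$, and it follows from $0\le q\le1$ and $s_0<s$. As $f_X\le C$ and $K$ decays rapidly, $\|\mathbf U-\mathbf S\boldsymbol\theta\|\le Ch^s$. Therefore

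$$\hat{\mathbf S}^{-1}\hat{\mathbf U}-\boldsymbol\theta=\hat{\mathbf S}^{-1}\big\{(\hat{\mathbf U}-\mathbf U)+(\mathbf U-\mathbf S\boldsymbol\theta)+(\mathbf S-\hat{\mathbf S})\boldsymbol\theta\big\}$$

has norm at most $C\rho_n$ on $\mathcal I$. The exceptional events contribute at most $C/n\le C\rho_n^2$ to the risk. □

### A.5 Proof of Theorem 4.3(i) and (ii)

*Step 1: the smoothed transform.* Put $\varrho=|\psi^\circ/\psi-1|$. We show that, uniformly in $T\ge1$ with $\eta(T)\le1/2$,

$$E\varrho^2(t)\le C\eta^2(1\vee t)\quad(0\le t\le T),\qquad P\Big(\sup_{[0,T]}\varrho>\tfrac12\Big)\le C\eta(T)+o(1).\tag{A.7}$$

Let $\tau(t)=t\eta(t)$, $D=\psi^\circ-E\psi^\circ$ and $\Lambda(x)=\{\sin(x/2)/(x/2)\}^2$. Then

$$\psi^\circ(t)=n^{-1}\sum_jW_je^{\mathrm itS_j}\Lambda\{\tau(t)S_j\}.$$

Suppose first that $t\ge1$. By (Co1), $|\psi'|\le Ct^{-\nu\gamma-1}$ on $[t/2,3t/2]$, so $|E\psi^\circ(t)-\psi(t)|\le C\eta(t)t^{-\nu\gamma}$.

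The density $f_S$ is bounded, and $\Lambda$, $x\Lambda$ and $x\Lambda'$ are bounded and square integrable. Also $|\tau'|\le C$ on $[1,2T]$. On that interval, therefore,

$$E|D(t)|^2\le\frac C{n\tau(t)}=C\eta^2(t)t^{-2\nu\gamma},\qquad E|D'(t)|^2\le\frac C{n\tau^3(t)}=Ct^{-2\nu\gamma-2}.$$

For $J=[2^k,2^{k+1}]$ with $1\le2^k\le T$, use $\sup_J|D|^2\le|J|^{-1}\int_J|D|^2+2\int_J|DD'|$. This gives $E\sup_J|D/\psi|^2\le C\eta(2^k)$. Summing over $k$ yields $E\sup_{[1,T]}|D/\psi|^2\le C\eta(T)$.

For $0\le t\le1$, the bias is at most $C\tau(t)t^{-\gamma-1}\le Cn^{-1/3}$, because $(2\nu\gamma+2)/3\ge\gamma+1$. The variance is at most $1/n$. Finally, $\sup_{[0,1]}|D|\le\sup_{[0,2]}|\hat\psi-\psi|=o_P(1)$ by the uniform law of large numbers. These bounds prove (A.7).

Let $\Omega_T=\{\sup_{[0,T]}\varrho\le1/2\}$. On this event, uniqueness of continuous roots gives $\phi^\circ=\phi\,(\psi^\circ/\psi)^{1/\nu}$ on $[0,T]$, with the principal branch. Hence

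$$|\phi^\circ|\asymp|\phi|,\qquad|\phi^\circ-\phi|\le C|\phi|\varrho\qquad\text{on }[0,T].\tag{A.8}$$

Note also that $t^{-\gamma}\eta(t)$ is increasing, since $2\nu\gamma-1>3\gamma$.

*Step 2: part (i).* Fix a small $\epsilon>0$, and define $T$ by $\eta(T)=\epsilon$. For $t>T$, either $\phi^\circ(t)=0$, or $\eta(t)\le1/2$ and $|\phi^\circ|\le|\phi|(1+\varrho)$. By (A.7) and (A.8), for $i=1,2$,

$$E\Big(1_{\Omega_T}\int_0^\infty|\phi^\circ-\phi|^i\Big)\le CT\{T^{-\gamma}\eta(T)\}^i+C\int_T^\infty t^{-i\gamma}dt\le CT^{1-i\gamma}.$$

Here $T=(\epsilon^3n)^{1/(2\nu\gamma-1)}$ and $P(\Omega_T^c)\le C\epsilon+o(1)$. The cases $i=1,2$ control the $L_\infty$ and $L_2$ errors of $g^\circ$. As $\epsilon$ is arbitrary, interpolation gives

$$\|g^\circ-g\|_r=O_P\big\{n^{-(\gamma-1+1/r)/(2\nu\gamma-1)}\big\}.$$

The argument at (A.5) completes the proof of (i).

*Step 3: part (ii).* Let $\phi_K$ vanish outside $[-c_K,c_K]$. Put $T=c_K/h$, so that $\eta(T)\to0$, and

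$$\sigma_\gamma=n^{-1/2}T^{(\nu-1)\gamma+1/2}=T^{1-\gamma}\eta^{3/2}(T).$$

For nonrandom $w$, Plancherel's identity and the boundedness of $f_S$ give

$$E\big|\{w(\hat\psi_2-\psi)\}^\vee(x)\big|^2\le Cn^{-1}\|w\|_2^2,\tag{A.9}$$

and the same holds for $\hat\psi$.

Let $\phi^\circ$ be computed from the first half. The event $\Omega_T$ has probability tending to one. On it, (A.6) gives, on $[0,T]$,

$$\mathcal N(\phi^\circ)-\phi-\frac{\hat\psi_2-\psi}{\nu\phi^{\nu-1}}=\frac{\hat\psi_2-\psi}\nu\big\{(\phi^\circ)^{1-\nu}-\phi^{1-\nu}\big\}+R,\qquad|R|\le C|\phi|\varrho^2.$$

By (A.7), $\int_0^T|R|=O_P\{T^{1-\gamma}\eta^2(T)\}=o_P(\sigma_\gamma)$.

Multiply the other term on the right by $\phi_K(h\cdot)$ and invert it at $x$. By (A.8) and (A.9), its second moment given the first half is at most

$$Cn^{-1}\int_0^T|\phi|^{2-2\nu}\varrho^2=O_P\{\sigma_\gamma^2\eta^2(T)\}.$$

Averaging over the two orders of the halves, we obtain $\bar g(x)=g^{\rm lin}(x)+o_P(\sigma_\gamma)$.

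By (A.9), $g^{\rm lin}(x)-Eg^{\rm lin}(x)=O_P(\sigma_\gamma)=o_P(1)$. By dominated convergence, $Eg^{\rm lin}(x)\to g(x)$. Thus $\bar f_X(x)\to f_X(x)$ in probability, and $T_p(x)=B_p(x)+O_P(\sigma_b)$. Part (ii) now follows from

$$\bar p(x)-p(x)=\frac{f_X(x)}{\bar f_X(x)}\{T_p(x)+o_P(\sigma_b)\}.\qquad\square$$

### A.6 Proof of the lower bounds

*Step 1: a reference pair.* Let $V$ have the gamma distribution with shape $\gamma$ and unit scale, and put

$$G_\gamma(x)=E\frac{2V^3}{\pi(V^2+x^2)^2}.$$

This density is smooth away from zero. Since $EV^{-1}<\infty$, it satisfies $G_\gamma(x)\asymp(1+x^2)^{-2}$. Its transform is

$$E\{(1+|t|V)e^{-|t|V}\}=(1+|t|)^{-\gamma}+\gamma|t|(1+|t|)^{-\gamma-1},$$

which satisfies the bounds in (Co1).

Choose $x_*\notin\mathcal I'$. Put $f_0=G_\beta(\cdot-x_*)$ and $m_0=c_0G_\kappa(\cdot-x_*)$, with $c_0>0$ so small that $m_0\le f_0/4$. By Lemma A.1(ii) and the translation invariance of (4.1), this pair defines a member of $\mathcal P_s\subset\mathcal P$ when $L$ is large.

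The density of $(S_1,Z_1^*)$ is $m^{*\nu}$ on $\{Z_1^*=1\}$ and $f_X^{*\nu}-m^{*\nu}$ on $\{Z_1^*=0\}$, where $*\nu$ denotes $\nu$-fold convolution. For the reference pair, both are at least $c(1+x^2)^{-2}$. To see this, use $m_0\le f_0/4$ and restrict $\nu-1$ of the convolution variables to $[-1,1]$.

*Step 2: perturbations.* Fix $(g_0,\gamma)\in\{(f_0,\beta),(m_0,\kappa)\}$ and $s'\ge\gamma-1$. For a small constant $c_1$, put

$$T=\delta_n^{-1/\{2s'+2(\nu-1)\gamma+1\}},\qquad A=c_1T^{-s'}\le c_1T^{1-\gamma}.$$

Let $H$ be a real Schwartz function with $H(0)=1$ and $\phi_H$ supported in $\{1\le|t|\le2\}$. Choose $M\asymp T$ points $x_1,\dots,x_M$ in the middle half of $\mathcal I$, spaced by a large constant multiple of $1/T$, and put $H_l(x)=AH\{T(x-x_l)\}$. Comparing the functions near $x_l$ shows that

$$\|H_l-H_{l'}\|_{r,\mathcal I}\ge cAT^{-1/r}\quad\text{for }l\ne l'.$$

The $l$th pair is obtained by replacing $g_0$ by $g_0+H_l$ and keeping the other function. With constants independent of $c_1\le1$, we have $\int H_l=0$ and

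$$|H_l(x)|\le CA(1+x^2)^{-2},\qquad|\phi_{H_l}(t)|\le Cc_1(1+|t|)^{-\gamma},$$

$$\|\Delta_y^dH_l\|_1\le CAT^{-1}\{1\wedge(T|y|)^d\}\le Cc_1|y|^\gamma.$$

For small $c_1$ and large $L$, every pair therefore satisfies $0\le m\le f_X$ and belongs to $\mathcal P$. If $s'\ge s$, the Hölder norm of order $s$ of $H_l$ is at most $Cc_1$, and the pairs belong to $\mathcal P_s$.

On $\mathcal I$, all the functions $f_X$ and $m$ involved are bounded above and away from zero. The corresponding prevalence curves thus satisfy

$$\|p_l-p_{l'}\|_{r,\mathcal I}\ge cAT^{-1/r}.\tag{A.10}$$

*Step 3: divergences.* The function $D_l=(g_0+H_l)^{*\nu}-g_0^{*\nu}$ has transform $\sum_{i=1}^\nu\binom\nu i\phi_{H_l}^i\phi_{g_0}^{\nu-i}$, supported in $\{T\le|t|\le2T\}$. On this set, $\phi_{g_0}$ and its first two derivatives are $O(T^{-\gamma})$. Likewise, $\phi_{H_l}$ and its first two derivatives are $O(A/T)$, and $A/T\le T^{-\gamma}$.

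Let $P_l$ be the law of one observation under the $l$th pair, and $P_0$ its law under the reference pair. The Kullback–Leibler divergence is at most the chi-squared divergence, so Step 1 and Plancherel's identity give

$$\mathrm{KL}(P_l,P_0)\le C\int(1+x^2)^2D_l^2(x)\,dx\le C\|\phi_{D_l}-\phi_{D_l}''\|_2^2\le CA^2T^{-2(\nu-1)\gamma-1}.\tag{A.11}$$

Hence $n\,\mathrm{KL}(P_l,P_0)\le Cc_1^2\log n$.

Fano's lemma (Tsybakov, 2009, Chapter 2) states that any test between the $M$ hypotheses has maximal error probability at least

$$1-\frac{n\max_l\mathrm{KL}(P_l,P_0)+\log2}{\log M}.$$

Since $\log M\asymp\log n$, this exceeds $1/2$ for small $c_1$. By (A.10), every estimator has maximal risk at least $cA^2T^{-2/r}$.

Taking $\gamma=a$ and $s'=a-1$ proves the lower bound in Theorem 4.1. Taking $r=\infty$ and $s'=s_\gamma$, for each of the two values of $\gamma$, proves that in Theorem 4.2.

*Step 4: Theorem 4.3(iii).* Take instead $x_*=0$, $\gamma=a$, $T=n^{1/(2\nu a-1)}$ and $A=c_1T^{1-a}$, with a single perturbation at $x_1=0$. Then $|\phi_{H_1}'|\le CAT^{-2}=Cc_1T^{-a-1}$ on its support, so both pairs satisfy (Co1). Their prevalence curves are at distance at least $cAT^{-1/r}\asymp n^{-\vartheta_r}$, and (A.11) gives $n\,\mathrm{KL}(P_1,P_0)\le C$.

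Any test between two hypotheses has maximal error probability at least $\frac14\exp\{-n\,\mathrm{KL}(P_1,P_0)\}$ (Tsybakov, 2009, Theorem 2.2). The bound follows. □
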